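# The Complexity of Sparse Polynomial Optimization on a Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a multilinear polynomial with $t$ monomials can be maximized over a fixed cube $[a,b]^n$ in quasi-polynomial time. If $a\ne -b$, approximation within $t^{1-\varepsilon}$ is NP-hard, even for polynomials that are nonnegative on the cube. Conversely, a factor $O(t^{1+\varepsilon})$, measured relative to the range of the polynomial, can be achieved in deterministic quasi-polynomial time, whatever the degree and the signs. So unless NP has quasi-polynomial algorithms, the optimal exponent is exactly $1$ on every off-center cube. On a centered cube, exponent $1/2$ is achievable. The lower bound rests on a sparse nonnegative polynomial that is superpolynomially small at the origin.

## 1 Introduction

A polynomial of high degree is usually handed to an optimizer as a list of terms. It is natural to ask how the difficulty of maximizing it grows with the number $t$ of terms.

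Rogaway [10] showed that, under a complexity assumption, no constant factor can be guaranteed. His general problem has an objective $\sum_{k=1}^t c_k\prod_{i\in A_k}x_i$. His hard instances come from a restricted problem on $[0,1]^n$, in which factors $1-x_j$ are also allowed and every coefficient is $1$. The restricted problem is now well understood. Satisfying a single term gives a factor $t$, and the clique bounds of Håstad [7] and Zuckerman [11] make $t^{1-\varepsilon}$ NP-hard.

With coefficients of both signs, satisfying a term guarantees nothing, because other terms may cancel it. The cancellation can be severe. In dual form, the results of Goaoc, Matoušek, Paták, Safernová and Tancer [6] say that a polynomial with $t$ monomials, bounded by $1$ on $[0,1]^n$, can have a coefficient of size $t^{2-\varepsilon}$. Their upper bound is quasi-polynomial. One might therefore expect hardness well beyond $t$. We know of no earlier polynomial or quasi-polynomial algorithm on $[0,1]^n$ whose factor is polynomial in $t$.

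The position of the cube also matters, since translation destroys sparsity. On $[-1,1]^n$ the monomials are orthogonal and a factor $O(\sqrt t)$ is easy to obtain. A reduction in the style of Håstad and Venkatesh [9] nearly matches it. That reduction gives exponent $1/2$ on every other cube as well.

Here we find the exponent on every fixed cube with rational endpoints.

- If the cube is not centered at the origin, a factor $t^{1-\varepsilon}$ is NP-hard, even for nonnegative multilinear objectives (Theorem 1). Thus the exponent jumps from $1/2$ to $1$ between $[-1,1]^n$ and $[-0.999,1]^n$.
- A factor $O(t^{1+\varepsilon})$, relative to the range of the objective, can always be achieved in quasi-polynomial time (Theorem 2). The same holds for Rogaway's restricted problem with arbitrary signed coefficients. So the hardness exponent cannot be raised unless NP has quasi-polynomial algorithms.

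On $[0,1]^n$ the algorithm takes polynomial time if each term has $O(\log t)$ factors. We do not know whether polynomial time suffices in general.

The lower bound starts from the known formula
$$\alpha(G)=\max_{x\in[0,1]^V}\ \sum_{v}(1-x_v)\prod_{u\sim v}x_u$$
for the independence number; see Abello, Butenko, Pardalos and Resende [1]. With [11], this formula already gives Theorem 1 when the origin is not interior to the cube. The new case is $a<0<b$, where the products change sign. We replace each product by a sparse majorant of its absolute value that has a tiny constant term. We then wire the majorants together with a two-source disperser.

The algorithm branches according to how often a variable occurs. Such branching is familiar from proof complexity [3], and Chattopadhyay, Dahiya and Lovett [4] apply adaptive restrictions to sparse polynomials. What we add is a way of paying for each difference operation with the terms that a restriction removes or damps. This keeps the loss below the size of the coefficients.

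## 2 Framework for Measuring Approximation

### 2.1 Approximation Relative to the Range

Let $f^*$ and $f_*$ be the maximum and minimum of $f$ on its cube, and let $\|f\|$ be the maximum of $|f|$ there. All our polynomials are multilinear, so these extremes are attained at vertices.

For an objective of arbitrary sign, the requirement $f(x)\ge f^*/\mu$ is as hard as exact optimization, since one can subtract a constant. We use the standard remedy, as do Bellare and Rogaway [2].

**Definition 2.1** *A feasible point $x$ is a $\mu$-approximation, for $\mu\ge1$, if $f(x)-f_*\ge (f^*-f_*)/\mu$.*

If $f$ is nonnegative on the cube, such a point also satisfies $f(x)\ge f^*/\mu$.

### 2.2 Gap Reductions

**Definition 2.2** *The gap $\mu(t)$ is NP-hard if a deterministic polynomial-time reduction maps each formula to a number $s>0$ and an instance $f$ with $t$ terms, nonnegative on its cube, such that $f^*>\mu(t)s$ if the formula is satisfiable and $f^*\le s$ otherwise.*

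In that case any point with $f(x)\ge f^*/\mu(t)$ decides satisfiability. So our upper and lower bounds hold both for Definition 2.1 and for ordinary multiplicative approximation of nonnegative objectives.

## 3 Preliminaries

### 3.1 Two Continuous Optimization Problems

Dividing the variables by the endpoint of larger absolute value turns $[a,b]^n$ into $[r,1]^n$ with $-1\le r<1$. This preserves the number of monomials. The cube is centered exactly when $r=-1$. The rational number $r$ is fixed, and implied constants may depend on $r$ and $\varepsilon$.

POLYNOMIAL PROGRAMMING ON THE $r$-CUBE
*Instance:* A polynomial $f=\sum_{k=1}^t c_k\prod_{i\in A_k}x_i$ with rational $c_k$.
*Utility of solutions:* A point $x\in[r,1]^n$ is worth $f(x)$.

SIGNED RESTRICTED CASE
*Instance:* A polynomial $f=\sum_{k=1}^t c_k\prod_{i\in A_k}x_i\prod_{j\in B_k}(1-x_j)$ with rational $c_k$ and $A_k\cap B_k=\emptyset$.
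*Utility of solutions:* A point $x\in[0,1]^n$ is worth $f(x)$.

The second problem contains both Rogaway's restricted problem and the first problem with $r=0$.

### 3.2 Results We Use

**Proposition 3.1** (Håstad [7], Zuckerman [11]) *For each fixed $k\ge3$, it is NP-hard to distinguish $\nu$-vertex graphs with $\alpha(G)\ge\nu^{1-1/k}$ from those with $\alpha(G)\le\nu^{1/k}$.*

We may assume that $\nu$ is a large power of two. To arrange this, start from a larger $k$ and add vertices adjacent to all others.

**Proposition 3.2** (Gabizon and Shaltiel [5]) *For each $k$ there is $\eta\in(0,1/k]$ with the following property. For every large power of two $N$ and every positive integer $M\le N^\eta$, there is a polynomial-time computable coloring $\chi:[N]^2\to[M]$ that takes all $M$ values on every $X\times Y$ with $|X|,|Y|\ge N^{1/k}$.*

This is their zero-error two-source disperser for entropy rate $1/k$, with output values merged into $M$ classes.

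**Proposition 3.3** (Håstad and Khot [8]) *For each $k\ge2$, satisfiability has a PCP verifier that uses logarithmically many random bits, reads $k^2+4k$ proof bits nonadaptively, and has perfect completeness and soundness at most $2^{1-k^2}$.*

### 3.3 Two Elementary Facts

Write $\mathbf 1$ for the all-ones point.

**Proposition 3.4** *Let $g=f-f(\mathbf 1)$. If $|g(x)|\ge\|g\|/R$, then the better of $x$ and $\mathbf 1$ is a $2R$-approximation for $f$.*

**Proof:** We have $\max\{f(x),f(\mathbf 1)\}-f_*\ge|g(x)|$ and $\|g\|\ge(f^*-f_*)/2$. ■

The next bound is of the same crude kind as the upper bound in [6]. We need it only for cubes that miss the origin.

**Proposition 3.5** *Let $0<r<1$ and $K=2/(1-r)$. If a multilinear $f$ on $[r,1]^n$ has at most $t$ nonzero coefficients, then each has absolute value at most $(1+Kn)^{\lfloor\log_2t\rfloor}\|f\|$.*

**Proof:** Use induction on $n$. The cases $n=0$ and $t=1$ are clear. Put $\ell=\lfloor\log_2t\rfloor$ and $B=1+K(n-1)$, and write $f=g+x_nh$. Interpolating between $x_n=r$ and $x_n=1$ gives $\|g\|,\|h\|\le K\|f\|$.

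One of $g,h$ has at most $t/2$ monomials, so its coefficients are bounded by $KB^{\ell-1}\|f\|$. The coefficients of $g+h=f|_{x_n=1}$ are bounded by $B^\ell\|f\|$. By subtraction, every coefficient of $f$ is bounded by $B^{\ell-1}(B+K)\|f\|\le(1+Kn)^\ell\|f\|$. ■

## 4 The Hardness of Polynomial Optimization on a Cube

### 4.1 A Sparse Majorant

On $[-1,1]^n$, the coefficients of a nonnegative multilinear $F$ are Fourier coefficients, so each is bounded in absolute value by $F(0)$. Hence $F(\mathbf 1)\le tF(0)$. If the cube is moved slightly, no polynomial bound of this kind survives.

**Lemma 4.1** *Let $0<\rho<1$ be rational, $J=[-\rho,1]$ and $\kappa=2\rho/(1+\rho)$. Let $m\ge2$ be so large that $\theta=2m\kappa^{m-1}\le1/2$. For each $d\ge0$ there is a multilinear polynomial $F_d$ in $M=m^d$ variables, with nonnegative rational coefficients and at most $2^mM$ monomials, such that*
$$F_d(y)\ge|y_1\cdots y_M|\ \text{ on }J^M,\qquad F_d(\mathbf 1)\le2,\qquad F_d(0)=\theta^d .$$

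**Proof:** The function $h(z)=\kappa+(1-\kappa)z$ agrees with $|z|$ at both ends of $J$, so $h(z)\ge|z|$ on $J$. Put
$$H(z_1,\dots,z_m)=h(z_1)\cdots h(z_m)-\kappa^m .$$
This polynomial has nonnegative coefficients and no constant term. We claim that on $J^m$,
$$H(z)+2\kappa^{m-1}\sum_j|z_j|\ \ge\ |z_1\cdots z_m|. \tag{1}$$

Let $\sigma=\sum_j|z_j|$. If $\sigma\ge\kappa$, then (1) follows from $H(z)\ge|z_1\cdots z_m|-\kappa^m$. If $\sigma<\kappa$, then $h(z_j)\ge\kappa-|z_j|>0$, and so
$$H(z)\ge\kappa^m\prod_j(1-|z_j|/\kappa)-\kappa^m\ge-\kappa^{m-1}\sigma .$$
In this case also $|z_1\cdots z_m|\le\sigma^m\le\kappa^{m-1}\sigma$, which proves (1).

Now apply (1) recursively. Let $F_0=1$. To define $F_{d+1}$, split its variables into $m$ equal blocks $y^{(1)},\dots,y^{(m)}$. Let $z_j$ be the product of the variables in block $j$, and put
$$F_{d+1}(y)=H(z_1,\dots,z_m)+2\kappa^{m-1}\sum_{j=1}^mF_d(y^{(j)}).$$
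The interval $J$ is closed under multiplication, so $z_j\in J$. By induction $F_d(y^{(j)})\ge|z_j|$, and (1) gives the majorization. Moreover $F_{d+1}(0)=\theta F_d(0)$ and $F_{d+1}(\mathbf 1)\le1+\theta F_d(\mathbf 1)\le2$.

Finally, $F_d$ consists of a constant and one scaled copy of $H$ for each internal node of the complete $m$-ary tree with $M$ leaves. There are fewer than $M$ such nodes, which gives the bound on monomials. ■

For example, fix $\rho$, let $m$ grow, and take $d=\lfloor m/\log_2m\rfloor$. We obtain a nonnegative polynomial with at most $t=4^m$ monomials and
$$F(\mathbf 1)/F(0)\ \ge\ t^{\Omega(\log t/\log\log t)} .$$

### 4.2 Off-Center Cubes

**Theorem 1.** *For every fixed rational $r\in(-1,1)$ and every $\varepsilon\in(0,1)$, the gap $t^{1-\varepsilon}$ is NP-hard for* POLYNOMIAL PROGRAMMING ON THE $r$-CUBE.

**Proof:** Fix a rational $\rho\in(0,1)$ with $[r,1]\subseteq J=[-\rho,1]$, and an integer $k>5/\varepsilon$. Take $\eta$ from Proposition 3.2. Since $\kappa<1$, we can fix $m\ge2$ with $\theta\le m^{-2/\eta}$.

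*Construction.* Let $G=(V,E)$ be an instance of Proposition 3.1 with $\nu$ vertices. Put $U=V^k$ and $N=|U|=\nu^k$. Call $u,v\in U$ *adjacent* if $\{u_i,v_i\}\in E$ for some $i$. A set of pairwise nonadjacent tuples projects to an independent set in each coordinate, so it has at most $\alpha(G)^k$ members.

Let $M=m^d$ be the largest power of $m$ not exceeding $N^\eta$, and let $F=F_d$. For large $\nu$ we have $N^{\eta/2}\le M\le\nu$. Therefore
$$F(0)=\theta^d\le M^{-2/\eta}\le1/N .$$

Let $\chi:U^2\to[M]$ be the coloring of Proposition 3.2. Let $\Gamma_j(v)$ be the set of tuples $u$ adjacent to $v$ with $\chi(v,u)=j$. Introduce a variable $x_v$ for each $v\in U$, and define
$$y_{v,j}=\prod_{u\in\Gamma_j(v)}x_u,\qquad f(x)=\sum_{v\in U}(1-x_v)\,F(y_{v,1},\dots,y_{v,M}).$$

For each $v$, the sets $\Gamma_j(v)$ are disjoint and omit $v$, so $f$ is multilinear. It has $t\le2^{m+1}MN=O(\nu^{k+1})$ monomials and can be written down in polynomial time. On $J^U$ every $y_{v,j}$ lies in $J$, so each summand lies in $[0,4]$. In particular $f$ is nonnegative on $[r,1]^U$.

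*Large independent set.* Suppose $I\subseteq V$ is independent and $|I|\ge\nu^{1-1/k}$. Set $x_v=r$ on $I^k$ and $x_v=1$ elsewhere. For $v\in I^k$, every $y_{v,j}$ equals $1$. Since $F(\mathbf 1)\ge1$,
$$f^*\ge(1-r)\nu^{k-1}. \tag{2}$$

*No large independent set.* Suppose $\alpha(G)^k\le\nu$. We bound $f$ at an arbitrary vertex $x$ of $J^U$, which bounds it on all of $J^U$. Only the set $S=\{v:x_v=-\rho\}$ contributes. Put $L=\lceil\log N/\log(1/\rho)\rceil$ and
$$W_j=\{v\in S:\ |\Gamma_j(v)\cap S|<L\}.$$
If $v\in S$ lies in no $W_j$, then $|y_{v,j}|\le\rho^L\le1/N$ for all $j$. The coefficients of $F$ are nonnegative, so its value there is at most $F(0)+F(\mathbf 1)/N\le3/N$. Hence
$$f(x)\le6+4\sum_{j=1}^M|W_j| .$$

Fix $j$, and draw an arc from $v$ to $u$ whenever $v,u\in W_j$ and $u\in\Gamma_j(v)$. All out-degrees are below $L$. By Turán's theorem, some $T\subseteq W_j$ with $|T|\ge|W_j|/(2L)$ spans no arc. We claim that $|T|\le k\nu^2+\nu$.

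Call a pair $(i,w)\in[k]\times V$ *rare* if fewer than $\nu$ members of $T$ have $i$th coordinate $w$. At most $k\nu^2$ members of $T$ have a rare coordinate. If more than $\nu$ other members exist, two of them, $v$ and $u$, are adjacent. Say $\{v_i,u_i\}\in E$. The sets
$$X=\{v'\in T:v'_i=v_i\},\qquad Y=\{u'\in T:u'_i=u_i\}$$
each have at least $\nu=N^{1/k}$ members, and every pair in $X\times Y$ is adjacent. By Proposition 3.2 one of these pairs has color $j$. That pair is an arc in $T$, a contradiction. This proves the claim, and so
$$f^*\le s:=6+8ML(k\nu^2+\nu)=O(\nu^3\log\nu). \tag{3}$$

The ratio of (2) to (3) is $\Omega(\nu^{k-4}/\log\nu)$. Since $k-4>(1-\varepsilon)(k+1)$, it exceeds $t^{1-\varepsilon}$ for large $\nu$. ■

### 4.3 The Centered Cube

We include the centered case for comparison and claim no novelty for it. The algorithm is folklore, and the reduction is essentially that of [9].

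**Proposition 4.2** *For $r=-1$, an $O(\sqrt t)$-approximation can be found in polynomial time. For every $\varepsilon>0$, the gap $t^{1/2-\varepsilon}$ is NP-hard under randomized reductions.*

**Proof:** Merge like terms. At a uniformly random vertex, $\mathbf E f^2=\sum_k c_k^2\ge\|f\|^2/t$. The method of conditional expectations finds a vertex with $|f(x)|\ge\|f\|/\sqrt t$. Apply this to $f-f(\mathbf 1)$ and use Proposition 3.4.

For hardness, take the verifier of Proposition 3.3, with a proof of $P$ bits written as $\pm1$. Let $D$ be the least integer with $R:=2^{(k^2-1)D}\ge P^k$. Sample $PR$ independent $D$-tuples of random strings, and let $f$ count the tuples on which all $D$ runs accept. Its multilinear extension is nonnegative and has at most $PR\,2^{(k^2+4k)D}=R^{2+O(1/k)}$ monomials.

For a satisfiable formula, $f^*=PR$. Otherwise the value at each vertex is binomial with mean at most $P$, and exceeds $6P$ with probability at most $2^{-6P}$. A union bound gives $f^*\le6P$ with high probability. The ratio $R/6$ is at least $t^{1/2-O(1/k)}$. ■

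## 5 The Limit of Hardness

**Theorem 2.** *For every fixed $\varepsilon>0$, an $O(t^{1+\varepsilon})$-approximation can be found deterministically within the following times, each multiplied by a polynomial in the input length:*

1. *$n^{O(\log t)}$ for the* SIGNED RESTRICTED CASE*;*
2. *$n^{O(\log t)}$ on the $r$-cube with $-1\le r\le0$;*
3. *$\exp((\log nt)^{O(1)})$ on the $r$-cube with fixed $0<r<1$.*

*In case 1, the time is polynomial if every term has $O(\log t)$ factors.*

By Proposition 3.4, at the price of one extra term, it suffices to find $x$ with $|f(x)|\ge\|f\|/O(t^{1+\varepsilon})$. We assume that $\|f\|>0$, that $n,t\ge2$, and that $1/\varepsilon$ is an integer. In case 1 put $r=0$.

### 5.1 Elimination Trees

We eliminate the variables in order. Let $g$ be a list of terms and $z$ its first remaining variable. A *move* replaces $g$ by one of
$$g_e=g|_{z=e}\quad(e\in[r,1]),\qquad g_\Delta=(g_1-g_r)/2 .$$
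Moves act term by term. Each removes $z$ and multiplies the coefficient by a number of absolute value at most $1$. Terms that become zero are discarded, but like terms are not merged.

The result of any move is bounded pointwise, in absolute value, by $\max\{|g_1|,|g_r|\}$. So if $n$ moves turn $f$ into a constant $c$, we can work backwards, choosing the better endpoint at each step, and obtain a vertex with $|f(x)|\ge|c|$.

Each term carries a positive weight that never increases, and $w(g)$ denotes the total weight. An *elimination tree* has root $f$. A node $g$ is a leaf if all variables have been eliminated or $w(g)<1/2$. Every other node has at most three children $g^{(\ell)}$, obtained by moves, that satisfy two conditions.

**(T1)** Each of $g_1$ and $g_r$ can be written as $\sum_\ell\beta_\ell g^{(\ell)}$ with *cost*
$$\sum_\ell|\beta_\ell|\,\bigl(w(g^{(\ell)})/w(g)\bigr)^{1+\varepsilon}\le1 .$$

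**(T2)** All children but at most one have weight at most $(1-\delta)w(g)$.

A restriction that is itself a child automatically has cost at most $1$.

**Lemma 5.1** *Let $W=w(f)\ge2$. An elimination tree has $n^{O(\delta^{-1}\log W)}$ nodes. It has a leaf $g$ with $w(g)>0$ and*
$$\frac{\|g\|}{w(g)^{1+\varepsilon}}\ \ge\ \frac{\|f\|}{W^{1+\varepsilon}} . \tag{4}$$

**Proof:** A path from the root has at most $1+\delta^{-1}\ln(2W)$ steps that multiply the weight by $1-\delta$ or less. By (T2), the path is determined by its length and by the positions and choices of those steps. This bounds the number of nodes.

At an internal node, $\|g\|=\max\{\|g_1\|,\|g_r\|\}$. Children of weight zero are the zero polynomial. So by (T1) and the triangle inequality, if $\|g\|>0$, some child of positive weight has a ratio $\|\cdot\|/w(\cdot)^{1+\varepsilon}$ at least that of $g$. Follow such children from the root to a leaf. ■

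The algorithm builds the tree and considers the leaves at which all variables have been eliminated. It takes one of largest absolute value and works backwards to a vertex. It remains to give the weights and the branching rules.

### 5.2 Proof of Theorem 2

**Case 1.** Give every term weight $1$, and let $\delta=8^{-1/\varepsilon}$. Let $p$ be the fraction of $w(g)$ carried by terms with the factor $z$. By the symmetry $z\leftrightarrow1-z$, we may assume that terms with the factor $1-z$ carry a fraction at most $p$. Then $g_0$ has relative weight at most $1-p$, and $g_\Delta$ has relative weight at most $2p$.

- If $p\ge\delta$, the children are $g_0$ and $g_1$.
- If $p<\delta$, the children are $g_0$ and $g_\Delta$. The identity $g_1=g_0+2g_\Delta$ has cost at most
$$1-p+2(2p)^{1+\varepsilon}\le1-p+8p^{1+\varepsilon}\le1 .$$

Conditions (T1) and (T2) hold under both rules. The leaf in (4) has weight at least $1$, so all its variables have been eliminated. Its absolute value is at least $\|f\|/t^{1+\varepsilon}$, as required.

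Now suppose each term has at most $C\log_2t$ factors, for a constant $C$. Fix a rational $\lambda\in(1,2^{\varepsilon/C}]$, and give weight $\lambda^j$ to a term with $j$ remaining factors. Then $W\le t^{1+\varepsilon}$. The same rules satisfy (T1) and (T2), and they give the factor $t^{(1+\varepsilon)^2}$.

Under the first rule, both children now have relative weight at most $1-\delta'$, where $\delta'=\delta(1-1/\lambda)$. Choose a constant $Q\ge2$ with $2(1-\delta')^Q\le1$. Under the second rule, $(1-p)^Q+(2p)^Q\le1-p+4p^2\le1$. Thus the sum of $w(g)^Q$ over a level of the tree never increases. Each level therefore has at most $W^Q$ nodes of positive weight, and the time is polynomial. Rescaling $\varepsilon$ gives the last assertion of the theorem.

**Case 2.** Give every term weight $1$, and let $\delta=2^{-1/\varepsilon}$. Put $\rho=-r$ and $\tau=(1-\rho)/(1+\rho)\in[0,1]$. Let $p$ be the fraction of terms that contain $z$, and let $q=1-p$. Then $g_\Delta$ and $g_0$ have relative weights $p$ and $q$, and
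$$g_1=g_0+(1+\tau)g_\Delta,\qquad g_r=g_0-\rho(1+\tau)g_\Delta=(1+\rho)g_0-\rho g_1 .$$

- If $p,q\ge\delta$, the children are $g_1$, $g_0$ and $g_\Delta$. Since $\rho(1+\tau)\le1$, the cost of $g_r$ is at most $q+p=1$.
- If $q<\delta$ and $q^{1+\varepsilon}\le\tau$, the children are $g_1$ and $g_0$. The cost of $g_r$ is at most $(1+\rho)\tau+\rho=1$.
- Otherwise the children are $g_0$ and $g_\Delta$, and both costs are at most $q^{1+\varepsilon}+(1+\tau)p^{1+\varepsilon}$. If $p<\delta$, this is at most $q+2p^{1+\varepsilon}\le1$. If not, then $q<\delta$ and $\tau<q^{1+\varepsilon}$, so it is at most $p+2q^{1+\varepsilon}\le1$.

Condition (T2) holds under each rule, since $\delta\le1/2$. We conclude as in Case 1.

**Case 3.** Here no substitution removes a term, so we record how much each term has been damped. First merge like terms of $f$; if only one remains, return $\mathbf 1$. By Proposition 3.5, all coefficients are bounded by $\Lambda\|f\|$, where $\Lambda=(1+Kn)^{\lfloor\log_2t\rfloor}$. Choose a rational $\gamma\in(0,1/2]$ with
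$$(1-\gamma)^2\ge\sqrt r,\qquad \Lambda\, r^{1/(4\gamma)}<t^{-2},\qquad 1/\gamma=O(\log t\,\log n).$$

Each term starts with weight $1$. Its weight is multiplied by $1-\gamma$ whenever a move substitutes $r$ for one of its variables. Let $p$ be the fraction of $w(g)$ carried by terms that contain $z$. Then $g_r$ has relative weight $1-\gamma p$, and $g_\Delta$ has relative weight $p$. Put $p_0=(\gamma/2)^{1/\varepsilon}$ and $\delta=\gamma p_0$.

- If $p\ge p_0$, the children are $g_r$ and $g_1$.
- If $p<p_0$, the children are $g_r$ and $g_\Delta$. The identity $g_1=g_r+2g_\Delta$ has cost at most $1-\gamma p+2p^{1+\varepsilon}\le1$.

Conditions (T1) and (T2) hold. Since $1/\delta=(\log nt)^{O(1)}$, the tree has the stated size.

It remains to show that the leaf in (4) was not cut off early. Consider a leaf with $0<w(g)<1/2$, and a term of weight $\omega=(1-\gamma)^j$ in it. Since $1-j\gamma\le\omega<1/2$, we have $j>1/(2\gamma)$. The coefficient of the term is therefore bounded by
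$$\Lambda\|f\|\,r^j\le\Lambda\|f\|\,r^{j/2}\omega^2<\|f\|\,\omega^2/t^2 .$$
Summing over the terms gives
$$\|g\|<\|f\|\,w(g)^2/t^2\le\|f\|\,(w(g)/t)^{1+\varepsilon},$$
so this leaf does not satisfy (4). Hence the leaf in (4) has weight at least $1/2$, and all its variables have been eliminated. Its absolute value is at least $\|f\|/(2t)^{1+\varepsilon}$. ■

Theorems 1 and 2 together determine the exponent.

**Corollary.** *Assume NP does not have deterministic quasi-polynomial algorithms. Consider the* SIGNED RESTRICTED CASE*, or* POLYNOMIAL PROGRAMMING ON THE $r$-CUBE *for a fixed rational $r\in(-1,1)$. The infimum of the exponents $c$ for which an $O(t^c)$-approximation can be found in deterministic quasi-polynomial time is exactly $1$. So is the supremum of the exponents $c$ for which the gap $t^c$ is NP-hard.*
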